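# A short proof of the comparison of formulations for the discrete ordered p-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Labbé, Ponce and Puerto comparing the linear relaxations of six formulations of the Discrete Ordered Median Problem (DOMP). The costs are arbitrary nonnegative numbers, and ties are allowed. Each position of a fractional solution is read as a probability distribution of costs. The comparison then follows from a tail-sum identity and a product formula, which replaces the recursive construction of the original proof. We also obtain the correspondence between the integer points of the formulations. Finally, we show that the classical three-index and two-index formulations always give the same lower bound, a question left open in the original paper.

*Keywords:* Discrete location; Ordered median problem; Linear relaxations; Stochastic order

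## 1. Introduction

The Discrete Ordered Median Problem (DOMP), introduced by Nickel [8], asks for $p$ facilities minimizing a weighted sum of the sorted allocation costs. It includes the $p$-median and $p$-center problems.

Boland et al. [2] gave a three-index formulation, $DOMP_1$. Puerto [11] and Marín et al. [6] gave a two-index one, $DOMP_2$. Labbé, Ponce and Puerto [5] added four formulations based on order constraints, which were developed further in [3,7,9]. The main theorem of [5] is a system of inclusions between the six linear relaxations (Theorems 1–4 and Corollaries 1–2 there). For the optimal values of the relaxations it gives

$$z_3^{LP}\ge z_{3C}^{LP}=z_2^{LP}\ge z_1^{LP},\qquad z_3^{LP}\ge z_4^{LP},\qquad z_{3C}^{LP}\ge z_{4C}^{LP}. \tag{1}$$

The proof in [5] builds three-index points by a recursion with three cases, and verifies the constraints separately for each inclusion. The closest later work is by Pozo, Puerto and Torrejón [10, Section 3.2]. For a tree location variant, they introduce the intermediate polytope called $S$ below and show that it projects onto the two-index relaxation. They rely on the recursion and on Theorem 1 of [5].

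In this paper, we first pass to common variables, namely the distribution of the cost in each position. The constraints that do not concern sorting are then checked only once. One identity both matches the objective functions and compares the sorting constraints, and one product formula lifts two-index points. The proof of (1) needs no recursion. The recursive map of [5] is treated afterwards, in a few lines, to recover the statements that mention it.

The ingredients are classical. The two implications between sorting constraints rest on the same observations as in [5]. The passage between masses and tails is the passage between pulse and step variables in scheduling, see Artigues [1]. The product formula is the conditionally independent coupling used in the gluing lemma, see Villani [13]. No external result is needed in the proofs.

Section 2 states the formulations. Section 3 proves the comparison theorem, then treats integer points and the equality $z_1^{LP}=z_2^{LP}$. Section 4 concludes.

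## 2. The problem and some formulations

There are $n$ clients and $n$ sites, and $1\le p\le n$. Let $A$ be the set of the $n^2$ client–site couples $a=ij$, with costs $C_a\ge0$. DOMP opens $p$ sites and allocates each client to a cheapest open site. It minimizes the sum over $k$ of $\lambda^k$ times the $k$th smallest allocation cost. The weights are nonnegative in [5], but their signs play no role in our theorems.

Let $0=c_0<c_1<\dots<c_G$ be the distinct costs, with $0$ added if necessary. The *level* $A_h=\{a:C_a=c_h\}$ is nonempty for $h\ge1$. The strict total order $\prec$ sorts couples by cost and breaks ties lexicographically. For $w\in\mathbb R^A$ and $E\subseteq A$, we write $w(E)=\sum_{a\in E}w_a$. The expressions $w(\succeq a)$, $w(\preceq a)$ and $w(C\ge c_h)$ denote the sums over the indicated sets of couples.

We describe each formulation $DOMP_l$ by its linear relaxation $P_l$. All of them use the $p$-median polytope

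$$Q=\Big\{(x,y)\in[0,1]^A\times[0,1]^n:\ \sum_jx_{ij}=1\ \ \forall i,\quad x_{ij}\le y_j\ \ \forall i,j,\quad \sum_jy_j=p\Big\}.$$

Constraints involving positions $k-1$ and $k$ are imposed for $k=2,\dots,n$.

### 2.1. Three-index formulations

The variable $x_a^k$ indicates that couple $a$ occupies position $k$. Write $X=(x^1,\dots,x^n)$ and $x=\sum_kx^k$, and let

$$B=\{(X,y):\ \text{each } x^k \text{ is a probability vector on } A,\ \ (x,y)\in Q\}.$$

The objective is $\sum_k\lambda^k\,C\cdot x^k$. The polytope $P_1$ consists of the points of $B$ with

$$C\cdot x^{k-1}\le C\cdot x^k. \tag{2}$$

The polytope $P_3$ consists of the points of $B$ satisfying the *order constraints*

$$x^{k-1}(\succeq a)+x^k(\preceq a)\le1,\qquad a\in A. \tag{3}$$

Replacing (3), for each $k$, by its sum over $a$ defines $P_4$.

### 2.2. Two-index formulations

The variable $u_{kh}$ indicates that the cost in position $k$ is at least $c_h$. The polytope $P_2$ consists of the $(x,y,u)$ with $(x,y)\in Q$ and

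$$1=u_{k0}\ge u_{k1}\ge\dots\ge u_{k,G+1}=0,\qquad k=1,\dots,n, \tag{4}$$

$$\sum_ku_{kh}=x(C\ge c_h),\qquad h=1,\dots,G, \tag{5}$$

$$u_{k-1,h}\le u_{kh},\qquad h=1,\dots,G. \tag{6}$$

Its objective is $\sum_k\lambda^k\sum_{h=1}^G(c_h-c_{h-1})u_{kh}$.

The variable $v_{kh}$ indicates that the cost in position $k$ equals $c_h$. The polytope $P_{3C}$ consists of the $(x,y,v)$ with $(x,y)\in Q$ and

$$v_k=(v_{k0},\dots,v_{kG})\text{ is a probability vector},\qquad k=1,\dots,n, \tag{7}$$

$$\sum_kv_{kh}=x(A_h),\qquad h=0,\dots,G, \tag{8}$$

$$\sum_{t\ge h}v_{k-1,t}+\sum_{t<h}v_{kt}\le1,\qquad h=1,\dots,G. \tag{9}$$

Its objective is $\sum_k\lambda^km_k$, where $m_k=\sum_hc_hv_{kh}$ is the *mean cost* in position $k$. Replacing (9), for each $k$, by its sum over $h$ defines $P_{4C}$.

## 3. Theoretical results

### 3.1. Comparison of formulations

As in [5], consider the maps

$$f(X,y)=(x,y,u),\quad u_{kh}=x^k(C\ge c_h),\qquad\qquad L(x,y,u)=(x,y,v),\quad v_{kh}=u_{kh}-u_{k,h+1},$$

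where $h=0,\dots,G$ and $u_{k,G+1}=0$. Let

$$S=\{q\in B: f(q)\in P_2\}.$$

**Theorem 1.** *For all nonnegative costs and all weights, $L$ preserves the objective value on $P_2$, $f$ preserves it on $B$, and*

$$L(P_2)=P_{3C}\subseteq P_{4C},\qquad P_3\subseteq P_4,\qquad P_3\subseteq S\subseteq P_1,\qquad f(S)=P_2.$$

*In particular, $f(P_3)\subseteq P_2$, $P_3\subseteq P_1$, and (1) holds.*

**Proof.** The inclusions in $P_4$ and $P_{4C}$ hold because sums of valid inequalities are valid.

*Masses and tails.* The inverse of $L$ is given by $u_{kh}=\sum_{t\ge h}v_{kt}$, so (4) is equivalent to (7). Given these, the two sides of (8) are vectors indexed by $h$ with total $n$. They are equal exactly when their tail sums are equal, which is (5). The left side of (9) is $u_{k-1,h}+1-u_{kh}$, so (9) is (6). Hence $L(P_2)=P_{3C}$. The objectives agree by the tail-sum identity

$$m_k=\sum_{h=1}^G(c_h-c_{h-1})\,u_{kh}. \tag{10}$$

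*Projection.* For $(X,y)\in B$, the tails $u$ given by $f$ have masses $v_{kh}=x^k(A_h)$. These satisfy (7) and (8), and $m_k=C\cdot x^k$. So $f$ preserves the objective, and $S$ is the set of points of $B$ satisfying (6). By (10), (6) implies (2), so $S\subseteq P_1$. Constraint (3), taken at the first couple $a$ of $A_h$, gives

$$u_{k-1,h}=x^{k-1}(\succeq a)\le x^k(\succ a)\le u_{kh},$$

so $P_3\subseteq S$.

*Lifting.* Given $(x,y,u)\in P_2$ with masses $v$, put

$$x_a^k=\frac{x_a\,v_{kh}}{x(A_h)},\qquad a\in A_h, \tag{11}$$

with $0/0=0$. Summing over $k$ gives $x_a$, by (8), and summing over $a\in A_h$ gives $v_{kh}$. If $x(A_h)=0$, all these quantities vanish. Thus $(X,y)\in B$ and $f(X,y)=(x,y,u)$, which proves $f(S)=P_2$. □

Theorem 1 shows that *every* preimage in $B$ of a point of $P_2$ lies in $P_1$. Theorem 1 of [5] asserts this for one particular preimage, $g(x,y,u)=(X,y)$, defined recursively by

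$$x_a^k=\min\Big\{x_a-\sum_{\ell<k}x_a^\ell,\ \ v_{kh}-\sum_{b\in A_h,\ b\prec a}x_b^k\Big\},\qquad a\in A_h. \tag{12}$$

This is formula (36) of [5] with its three cases merged. We read that formula with $h=0$ included, $u_{k,G+1}=0$, and the last sum confined to $A_h$, as its use in [5] requires. It is the northwest-corner rule on each level.

**Corollary 1.** *For $w\in P_2$ we have $g(w)\in B$ and $f(g(w))=w$. Hence $g$ preserves the objective value and $g(P_2)\subseteq P_1$.*

**Proof.** Fix a level $A_h$. Rule (12) fills a table with row capacities $x_a$ and column capacities $v_{kh}$, and each cell exhausts its row or its column. So a row and a column cannot both have spare capacity at the end. By (8), the row capacities and the column capacities have the same total, so all are exhausted. Thus $g(w)$ has the same row and column sums as (11), and Theorem 1 applies. □

**Example 1.** The first inequality in (1) and the inclusion $f(P_3)\subseteq P_2$ can be strict. Take

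$$n=2,\qquad p=1,\qquad\lambda=(0,1),\qquad C=\begin{pmatrix}1&1\\0&2\end{pmatrix},$$

so that $21\prec11\prec12\prec22$. Opening site 1 and setting $v_1=v_2=(\frac12,\frac12,0)$ gives $z_2^{LP}=z_{3C}^{LP}\le\frac12$. Constraint (3) at $a=21$ forces $x_{21}^2=0$, so $z_3^{LP}\ge1$.

### 3.2. On the integer points

Let $Z_l$ be the set of integer points of $P_l$.

**Theorem 2.** *We have $g(Z_2)=Z_3=Z_4\subseteq Z_1$ and $f(Z_1)=f(Z_3)=Z_2$. If all costs are distinct, then $Z_1=Z_3$.*

**Proof.** An integer point of $B$ is a set of $p$ open sites together with a list $a_1,\dots,a_n$ of couples allocating each client once to an open site. For such a point, (2) and (6) both say $C_{a_{k-1}}\le C_{a_k}$, so $f(Z_1)\subseteq Z_2$.

Constraint (3) fails exactly when $a_k\preceq a\preceq a_{k-1}$. Its sum over $a$ reads $r(a_{k-1})+n^2+1-r(a_k)\le n^2$, where $r$ is the rank in $\prec$. So both versions say $a_{k-1}\prec a_k$. Hence $Z_3=Z_4\subseteq Z_1$, with equality for distinct costs.

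For $w\in Z_2$, the point $g(w)$ is integer by (12) and lies in $P_1$ by Corollary 1. If its list had $a_k\prec a_{k-1}$, these couples would be on the same level. The cell $(a_k,k-1)$ would then exhaust neither its row nor its column, because the later cells $(a_k,k)$ and $(a_{k-1},k-1)$ are positive. This is impossible, so $g(Z_2)\subseteq Z_3$.

Since $f\circ g$ is the identity on $Z_2$, we get $f(Z_3)=f(Z_1)=Z_2$. Finally, $f$ is injective on $Z_3$, because an increasing list is determined by its entries. Hence $g(Z_2)=Z_3$. □

Theorem 5 and Corollary 3 of [5] are proved there by considering integer points, but are stated for their convex hulls. The assertions about $f$ and the equality $Z_3=Z_4$ pass to convex hulls at once. For distinct costs so do all the others, since $g$ is then the affine map $x_a^k=v_{kh}$. With ties, the restrictions in Theorem 2 are necessary. For instance, a constant cost matrix with $n\ge2$ has $Z_1\ne Z_3$. The next example concerns $g$.

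**Example 1 (continued).** Here $Z_1=Z_3$ consists of two points, with lists $(21,11)$ and $(12,22)$. Both have $x_{11}^1=0$. If $q$ is their midpoint, then $f(q)\in\operatorname{conv}Z_2$, but $g(f(q))$ has $x_{11}^1=\frac12$. So $g$ does not map $\operatorname{conv}Z_2$ into $\operatorname{conv}Z_1$.

Moreover $q\in P_3\setminus g(P_2)$, since $q=g(w)$ would force $w=f(q)$. Thus the inclusion $P_3\subseteq g(P_2)$, through which [5] derives $P_3\subseteq P_1$, can fail with ties. The proof of Theorem 1 does not use it.

### 3.3. On the bounds given by $DOMP_1$ and $DOMP_2$

The values $z_1^{LP}$ and $z_2^{LP}$ coincide in all the experiments of [5], which asks whether they always do. The following result, which is not needed above, shows that they do.

It is a finite relative of the known fact that a martingale coupling on the line can be chosen stochastically increasing [12, Theorem 3.A.4]. The last step of the proof is a single-crossing argument in the manner of Karlin and Novikoff [4]. The objective values of points of $P_1\setminus S$ are also studied in [10, Section 3.2], and we claim no priority for the equality.

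**Theorem 3.** *For every $(X,y)\in P_1$ there is a point $(x,y,v)\in P_{3C}$ with $x=\sum_kx^k$ and $m_k=C\cdot x^k$ for all $k$. Hence $z_1^{LP}=z_2^{LP}$ for all nonnegative costs and all weights.*

**Proof.** The arrays $v$ satisfying (7), (8) and $m_k=C\cdot x^k$ for all $k$ form a compact set, which contains $(x^k(A_h))_{k,h}$. Choose one that minimizes $\sum_{k,h}v_{kh}^2$. Fix $k\ge2$ and put $d=v_k-v_{k-1}$.

Suppose that $d$ has strictly alternating signs at three levels $r<s<t$. Let $e$ vanish at the other levels, and set

$$(e_r,e_s,e_t)=\pm(c_t-c_s,\ c_r-c_t,\ c_s-c_r),$$

with signs matching those of $d$. Then $\sum_he_h=\sum_hc_he_h=0$, so replacing $v_{k-1},v_k$ by $v_{k-1}+\varepsilon e,\ v_k-\varepsilon e$ preserves all the equations. For small $\varepsilon>0$, it moves the two entries at each of the three levels towards each other. This keeps them nonnegative and lowers the sum of squares, a contradiction.

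So $d$ changes sign at most once. Its tail sums $u_{kh}-u_{k-1,h}$ vanish at $h=0$ and at $h=G+1$. Therefore they are all nonnegative or all nonpositive. By (10) and (2),

$$\sum_{h=1}^G(c_h-c_{h-1})(u_{kh}-u_{k-1,h})=m_k-m_{k-1}\ge0,$$

so in the second case they are all zero. Thus (6) holds, and with it (9). The new point has the same objective value as $(X,y)$, so $z_{3C}^{LP}\le z_1^{LP}$. Together with (1), this gives the equality. □

## 4. Concluding remarks

The relaxation $P_1$ sorts the mean costs of the positions. The relaxations $P_2$ and $P_{3C}$ sort their cost distributions in the stochastic order, and $P_3$ imposes a strict form of that order on the couples. These conditions are successively stronger, but only the last step can improve the bound:

$$z_3^{LP}\ge z_{3C}^{LP}=z_2^{LP}=z_1^{LP}.$$

The proofs never alter $(x,y)$. They therefore remain valid when further linear constraints on these variables, such as capacities, are added to all six formulations. The facet results of [5] are a separate matter and are not treated here.
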